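\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathbf{d}_1}
\newcommand{\oH}{\overline{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title[Singular perturbations in the Wasserstein space]{A short proof of the singular perturbation theorem for Hamilton-Jacobi equations in the Wasserstein space of the torus}
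\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Zitridis on the limit of slow-fast semilinear Hamilton-Jacobi equations in the Wasserstein space of the torus. The diffusion matrices are constant, the idiosyncratic noise is non-degenerate, and the data satisfy Lipschitz conditions and depend on the measure only through its slow marginal. The original proof differentiates a corrector twice with respect to its parameters. We show that continuous dependence is enough. As a result, the Hamiltonian need not be $C^2$ or convex.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Fix $T>0$, $d\ge1$ and $\e\in(0,1]$. Consider a population of agents, each with a slow state $X_t$ and a fast state $Y_t$ in $\T^d=\R^d/\Z^d$, evolving by
\[
\begin{cases}
dX_t=c(X_t,Y_t,\alpha_t,\mu_t)\,dt+\sqrt2\,\sigma_1dB^1_t+\sqrt2\,\sigma_{0,1}dB^0_t,\\
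dY_t=\e^{-1}f(X_t,Y_t,\alpha_t,\mu_t)\,dt+\sqrt{2/\e}\,\sigma_2dB^2_t+\sqrt{2/\e}\,\sigma_{0,2}dB^0_t.
\end{cases}
\]
The Brownian motions are independent, $B^0$ is shared by all agents, and $\mu_t$ is the law of $X_t$ given $B^0$. A planner chooses the control $\alpha_t$ in a compact set $A$, and pays a running cost $L(X_t,Y_t,\alpha_t,\mu_t)$ and a terminal cost $\cG(\mu_T)$. The dynamic programming equation, posed in $[0,T]\times\cP(\T^{2d})$, is
\begin{equation}\label{HJ1}
\left\{
\begin{aligned}
&-\partial_tU^\e+\int H^\e\big(x,y,D_mU^\e,\pi^1_*m\big)\,dm
-\int\tr\big((\sigma^\e\sigma^{\e\top}+\sigma_0^\e\sigma_0^{\e\top})D_{(x,y)}D_mU^\e\big)\,dm\\
&\hspace{5cm}-\iint\tr\big(\sigma_0^\e\sigma_0^{\e\top}D^2_{mm}U^\e\big)\,dm\,dm=0,\\
&U^\e(T,m)=\cG(\pi^1_*m).
\end{aligned}\right.
\end{equation}
Here $\pi^1_*m$ is the $x$-marginal of $m$,
\[
H^\e(x,y,p,q,\mu)=H\Big(x,y,p,\frac q\e,\mu\Big),\qquad
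\sigma^\e=\begin{pmatrix}\sigma_1&0\\0&\e^{-1/2}\sigma_2\end{pmatrix},\qquad
\sigma_0^\e=\begin{pmatrix}\sigma_{0,1}&0\\ \e^{-1/2}\sigma_{0,2}&0\end{pmatrix},
\]
and, for the control problem,
\begin{equation}\label{Bellman}
H(x,y,p,q,\mu)=\sup_{\alpha\in A}\{-p\cdot c(x,y,\alpha,\mu)-q\cdot f(x,y,\alpha,\mu)-L(x,y,\alpha,\mu)\}.
\end{equation}

In finite dimensions, such limits are identified by combining the semi-limits of Barles and Perthame \cite{BP87} with the perturbed test functions of Evans \cite{Eva89}. A general theory is due to Alvarez and Bardi \cite{AB03}. Zitridis \cite{Zit25} carried this method over to \eqref{HJ1}, using the viscosity solutions of Daudin, Jackson and Seeger \cite{DJS25}. That is the only earlier proof of convergence for \eqref{HJ1} known to us. The later work \cite{DEHZ26} obtains rates for a different problem, the homogenization of first-order convex equations in the Wasserstein space.

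\subsection{Main results}
Our purpose is to give a simpler proof of the following theorem.

\begin{theorem}\label{main}
Assume \textbf{(H)} from Section \ref{assu}: $H$ satisfies the Lipschitz condition \eqref{H1}, $\cG$ is Lipschitz, and the diffusion matrices are constant with $\sigma_1,\sigma_2$ invertible.
\begin{enumerate}
\item[(i)] For each $(x,p,\mu)\in\T^d\times\R^d\times\cP(\T^d)$ there is exactly one constant $\oH(x,p,\mu)$ for which
\begin{equation}\label{cell}
-\tr\big((\sigma_2\sigma_2^\top+\sigma_{0,2}\sigma_{0,2}^\top)D^2_{yy}v\big)+H(x,y,p,D_yv,\mu)=\oH(x,p,\mu),\qquad y\in\T^d,
\end{equation}
has a classical solution. This solution is unique up to an additive constant.
\item[(ii)] There is a unique viscosity solution $U:[0,T]\times\cP(\T^d)\to\R$ of
\begin{equation}\label{HJ2}
\left\{
\begin{aligned}
&-\partial_tU+\int\oH(x,D_\mu U,\mu)\,d\mu
-\int\tr\big((\sigma_1\sigma_1^\top+\sigma_{0,1}\sigma_{0,1}^\top)D_xD_\mu U\big)\,d\mu\\
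&\hspace{4cm}-\iint\tr\big(\sigma_{0,1}\sigma_{0,1}^\top D^2_{\mu\mu}U\big)\,d\mu\,d\mu=0,\\
&U(T,\mu)=\cG(\mu).
\end{aligned}\right.
\end{equation}
\item[(iii)] The viscosity solutions $U^\e$ of \eqref{HJ1} satisfy $U^\e(t,m)\to U(t,\pi^1_*m)$ as $\e\to0$, uniformly on $[0,T]\times\cP(\T^{2d})$.
\end{enumerate}
\end{theorem}

\begin{remark}
These are the conclusions of \cite[Theorem 1.1]{Zit25}. The hypotheses made there imply \textbf{(H)}; see Remark \ref{AimpliesH}.
\end{remark}

We keep from \cite{Zit25} the semi-limits and the form of the perturbation, which is $\e$ times the integral of a corrector $w(x,y)$ against the measure. To produce a test function, $w$ has to be $C^2$ in the slow variable $x$, and most of the work in \cite{Zit25} goes into this point. A discounted cell problem is differentiated twice in $(x,p)$ (Proposition 4.1 and Lemma B.1 there), which uses a H\"older continuous second derivative of $H$. The test function $\varphi$ is then regularized so that $p=D_\mu\varphi$ is $C^2$ in $x$ (Lemma B.2 there).

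All of this can be omitted. The $x$-derivatives of $w$ enter the equation only with a factor $\e$, and $\e$ goes to zero while $w$ is fixed. So their size is irrelevant, and any smooth $w$ that nearly solves \eqref{cell} will do. A mollification of the exact corrector is such a function, provided the corrector depends \emph{continuously} on its parameters. Continuity follows at once from uniqueness and compactness. Mollifying in the slow variable is a known device in linear averaging with rough coefficients \cite{RSX19,RX21}; here no estimate on the mollification is needed.

The remaining steps also become shorter. We solve \eqref{cell} directly by a fixed point theorem, with no discounted problem. The a priori bound comes from the blow-up argument of Arisawa and Lions \cite{AL98}, which \cite{Zit25} also uses. A single barrier from the Stone-Weierstrass theorem gives both the uniform bound on $U^\e$ and the terminal condition. Finally, all maxima are taken over a compact space, so no localization is needed.

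Like \cite{Zit25}, the proof starts from the well-posedness of the equations (Theorem \ref{wp}), which \cite{Zit25} quotes from \cite{DJS25}. Since \cite{DJS25} is written for scalar diffusion matrices, we include a proof of the version we need in an appendix. The appendix is background material with no counterpart in \cite{Zit25}. Given the well-posedness theorem quoted there, Section \ref{proof} is the whole proof.

\subsection{Extensions and Outlook}
We never use the representation \eqref{Bellman}, so Theorem \ref{main} covers non-convex Hamiltonians satisfying \eqref{H1}. It also covers Hamiltonians that are not differentiable, such as $|p|+|q|-L(x,y,\mu)$ with $L$ Lipschitz. The argument gives no rate of convergence. We do not treat state dependent common noise, or terminal costs that depend on the fast variable.

\subsection{Organization of the paper}
Section \ref{assu} fixes the notation and the hypotheses, and Section \ref{viscosity} recalls the notion of solution. Theorem \ref{main} is proved in Section \ref{proof}, and the background Theorem \ref{wp} in Appendix \ref{app}.

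\section{Notation and Assumptions}\label{assu}

\noindent\textbf{Notation.}
We write $|x-x'|$ for the flat distance on $\T^n$. The set $\cP(\T^n)$ of probability measures is compact for the $1$-Wasserstein distance $\dd$. The translate of $m$ by $z\in\T^n$ is $m^z=(\mathrm{Id}+z)_*m$. We have $\dd(m_1^{z_1},m_2^{z_2})\le\dd(m_1,m_2)+|z_1-z_2|$ and, on $\T^{2d}$,
\begin{equation}\label{shift}
\pi^1_*\big(m^{(z_1,z_2)}\big)=(\pi^1_*m)^{z_1}.
\end{equation}
A linear derivative of $\Phi:\cP(\T^n)\to\R$ is a continuous function $\frac{\delta\Phi}{\delta m}(m,x)$ such that
\[
\frac{d}{ds}\Big|_{s=0^+}\Phi\big(m+s(m'-m)\big)=\int\frac{\delta\Phi}{\delta m}(m,x)\,(m'-m)(dx)\qquad\text{for all }m,m'.
\]
We set $D_m\Phi=D_x\frac{\delta\Phi}{\delta m}$ and $D^2_{mm}\Phi=D_m(D_m\Phi)$. Directly from the definition, $m\mapsto\int w\,dm$ has linear derivative $w$, and $m\mapsto\Phi(\pi^1_*m)$ has linear derivative $\frac{\delta\Phi}{\delta\mu}(\pi^1_*m,x)$. The letter $C$ denotes constants depending only on the data.

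\medskip
\noindent\textbf{Assumptions.}
Assumption \textbf{(H)} consists of the following three conditions.

\smallskip
(H1) There is $K>0$ such that, for all values of the arguments,
\begin{equation}\label{H1}
\begin{split}
|H(x,y,p,q,\mu)-H(x',y',p',q',\mu')|&\le K\big(|p-p'|+|q-q'|\big)\\
&\quad+K(1+|p|+|q|)\big(|x-x'|+|y-y'|+\dd(\mu,\mu')\big).
\end{split}
\end{equation}

(H2) $\cG:\cP(\T^d)\to\R$ is Lipschitz for $\dd$.

\smallskip
(H3) The $d\times d$ matrices $\sigma_1,\sigma_2,\sigma_{0,1},\sigma_{0,2}$ are constant, and the first two are invertible.

\begin{remark}\label{AimpliesH}
Assumption \textbf{(A)} of \cite{Zit25} implies \textbf{(H)}. There $H$ is given by \eqref{Bellman} with $c,f$ continuous on a compact set, so $H$ is globally Lipschitz in $(p,q)$. Condition (A3)(2) of that paper, taken with $(p',q')=(p,q)$, gives the second term of \eqref{H1}. Conditions (H2) and (H3) are its (A4) and (A5). The smoothness condition (A3)(3) is not needed.
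\end{remark}

\section{On viscosity solutions}\label{viscosity}

Both \eqref{HJ1} and \eqref{HJ2} have the form
\begin{equation}\label{HJ}
\left\{
\begin{aligned}
&-\partial_tU+\int\Big[F(x,D_mU,m)-\tr\big((\sigma\sigma^\top+\sigma_0\sigma_0^\top)D_xD_mU\big)\Big]dm\\
&\hspace{4cm}-\iint\tr\big(\sigma_0\sigma_0^\top D^2_{mm}U\big)\,dm\,dm=0,\\
&U(T,m)=G(m)
\end{aligned}\right.
\end{equation}
in $[0,T]\times\cP(\T^n)$. We use the definition of \cite[Section 3]{Zit25}, which follows \cite{DJS25}. It rests on the change of variables
\[
\widetilde U(t,z,m)=U(t,m^z),\qquad (t,z,m)\in Q_n:=[0,T]\times\T^n\times\cP(\T^n),
\]
from \cite{BEZ23}, which turns the common noise terms into derivatives in $z$. Note that $Q_n$ is compact.

A \emph{test function} is a continuous $\varphi:Q_n\to\R$ with continuous derivatives $\partial_t\varphi$, $D_z\varphi$, $D^2_{zz}\varphi$, $D_m\varphi$, $D_xD_m\varphi$ and $D^2_{mm}\varphi$. For such $\varphi$ we define a continuous function on $Q_n$ by
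\[
\cE[\varphi]=-\partial_t\varphi-\tr(\sigma_0\sigma_0^\top D^2_{zz}\varphi)+\int\Big[F(x+z,D_m\varphi,m^z)-\tr(\sigma\sigma^\top D_xD_m\varphi)\Big]m(dx).
\]

\begin{definition}\label{def}
An upper semicontinuous $V:Q_n\to\R$ is a \emph{subsolution on $Q_n$} if $V(T,z,m)\le G(m^z)$, and $\cE[\varphi](\xi)\le0$ whenever $\varphi$ is a test function and $V-\varphi$ attains its maximum at a point $\xi=(t,z,m)$ with $t<T$. Supersolutions are defined with lower semicontinuity, minima and the opposite inequalities. A function $U$ is a \emph{viscosity subsolution} (\emph{supersolution}) of \eqref{HJ} if $\widetilde U$ is a subsolution (supersolution) on $Q_n$. It is a \emph{viscosity solution} if it is both.
\end{definition}

\begin{remark}\label{strict}
(i) It suffices to test at strict extrema. Indeed, with $\widehat m(k)$ the Fourier coefficients of $m$, let
\[
\ell(z)=\sum_{j=1}^n\sin^2(\pi z^j),\qquad \chi(m,m')=\sum_{k\in\Z^n}e^{-|k|}\,|\widehat m(k)-\widehat{m'}(k)|^2.
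\]
The test function $(t-\bar t)^2+\ell(z-\bar z)^2+\chi(m,\bar m)$ is positive except at $(\bar t,\bar z,\bar m)$. At that point it vanishes, together with all the derivatives that occur in $\cE$. Adding a large multiple of it also shows that local extrema lead to the same definition. Fourier penalizations of this kind are used in \cite{SY24,DJS25}.

(ii) Call $g:\cP(\T^n)\to\R$ a \emph{polynomial} if it is a polynomial in finitely many integrals $\int\phi\,dm$ with $\phi\in C^\infty(\T^n)$. Then $\widetilde g(t,z,m)=g(m^z)$ is a test function. By the Stone-Weierstrass theorem, polynomials are dense in $C(\cP(\T^n))$.
\end{remark}

\begin{theorem}\label{wp}
Let $\sigma,\sigma_0$ be constant matrices with $\sigma$ invertible, let $G$ be Lipschitz, and suppose that
\begin{equation}\label{A0}
|F(x,p,m)-F(x',p',m')|\le C|p-p'|+C(1+|p|)\big(|x-x'|+\dd(m,m')\big).
\end{equation}
Then \eqref{HJ} has a viscosity solution, and every viscosity subsolution lies below every viscosity supersolution.
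\end{theorem}

For $\sigma=I$ and $\sigma_0$ a multiple of $I$, this is due to \cite[Theorems 2.6 and 2.7]{DJS25}, under a weaker condition than \eqref{A0}. For general matrices see Appendix \ref{app}. Under \textbf{(H)}, Theorem \ref{wp} applies to \eqref{HJ1} for each $\e$, and so defines $U^\e$.

\section{Proof of the main result}\label{proof}

Let $a=\sigma_2\sigma_2^\top+\sigma_{0,2}\sigma_{0,2}^\top$, which is positive definite, and let $\Delta_a=\tr(aD^2_{yy})$. For $\theta=(x,p,\mu)$ and $v\in C^2(\T^d)$ we write
\[
H_\theta(y,q)=H(x,y,p,q,\mu),\qquad \cC_\theta[v](y)=-\Delta_av(y)+H_\theta(y,Dv(y)).
\]
Thus \eqref{cell} reads $\cC_\theta[v]=\oH(\theta)$. We denote by $\cE^\e$ and $\overline\cE$ the operators $\cE$ of \eqref{HJ1} and \eqref{HJ2}.

\subsection{The basic calculation}
Define $\Pi:Q_{2d}\to Q_d$ by $\Pi(t,z_1,z_2,m)=(t,z_1,\pi^1_*m)$. Let $\varphi$ be a test function on $Q_d$. For $\xi=(t,z,\mu)\in Q_d$ set
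\begin{align*}
\theta(\xi,x)&=\big(x+z,\,D_\mu\varphi(\xi,x),\,\mu^z\big),\\
\Lambda\varphi(\xi)&=-\partial_t\varphi(\xi)-\tr\big(\sigma_{0,1}\sigma_{0,1}^\top D^2_{zz}\varphi(\xi)\big)-\int\tr\big(\sigma_1\sigma_1^\top D_xD_\mu\varphi(\xi,x)\big)\mu(dx).
\end{align*}
For any $w\in C^\infty(\T^{2d})$, the formula
\begin{equation}\label{psi}
\psi^\e(\zeta)=\varphi(\Pi\zeta)+\e\int w(x,y+z_2)\,m(dx,dy),\qquad \zeta=(t,z_1,z_2,m),
\end{equation}
defines a test function on $Q_{2d}$. With $w$ evaluated at $(x,y+z_2)$, we have
\[
D_m\psi^\e=(D_\mu\varphi+\e D_xw,\ \e D_yw),\qquad
D^2_{zz}\psi^\e=\begin{pmatrix}D^2_{zz}\varphi&0\\0&\e\int D^2_{yy}w\,dm\end{pmatrix}.
\]
The second matrix is block diagonal, so the off-diagonal blocks of $\sigma_0^\e\sigma_0^{\e\top}$ do not contribute to $\cE^\e[\psi^\e]$. Writing $\xi=\Pi\zeta=(t,z_1,\mu)$ and using \eqref{shift}, we find
\begin{align*}
\cE^\e[\psi^\e](\zeta)=\Lambda\varphi(\xi)+\int\Big[&H\big(x+z_1,y+z_2,D_\mu\varphi+\e D_xw,D_yw,\mu^{z_1}\big)\\
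&-\Delta_aw-\e\tr(\sigma_1\sigma_1^\top D^2_{xx}w)\Big]dm.
\end{align*}
Since $H$ is Lipschitz in $p$, it follows that
\begin{equation}\label{basic}
\Big|\cE^\e[\psi^\e](\zeta)-\Lambda\varphi(\xi)-\int\cC_{\theta(\xi,x)}[w(x,\cdot)](y+z_2)\,m(dx,dy)\Big|\le C\e\|w\|_{C^2}.
\end{equation}
On the other hand, once $\oH$ is constructed,
\begin{equation}\label{Ebar}
\overline\cE[\varphi](\xi)=\Lambda\varphi(\xi)+\int\oH(\theta(\xi,x))\,m(dx,dy),
\end{equation}
because the integrand does not depend on $y$. So we only need a smooth $w$ that makes the two integrands uniformly close.

\subsection{Proof of Theorem \ref{main}}
We use three classical facts; see \cite[Chapter 6, Theorem 3.5 and Theorem 11.3]{GT01}.
\begin{itemize}
\item \emph{Schauder theory.} For $g\in C^{0,1/2}(\T^d)$, the equation $\Delta_au=g-\int g$ has a unique classical solution $u=Sg$ with mean zero, and $\|Sg\|_{C^{2,1/2}}\le C\|g\|_{C^{0,1/2}}$.
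\item \emph{Strong maximum principle.} If $u\in C^2(\T^d)$ and $|\Delta_au|\le K|Du|$, so that $\Delta_au=b\cdot Du$ for a bounded vector field $b$, then $u$ is constant.
\item \emph{Schaefer's theorem.} A continuous compact map $\cT$ of a Banach space into itself has a fixed point if the solutions of $v=s\cT v$, $s\in[0,1]$, form a bounded set.
\end{itemize}
Let $\cX$ be the Banach space of functions in $C^2(\T^d)$ with mean zero.

\begin{proposition}\label{prop}
Assume \textbf{(H)}. For each $\theta=(x,p,\mu)$ there is exactly one pair $(v_\theta,\oH(\theta))\in\cX\times\R$ with $\cC_\theta[v_\theta]=\oH(\theta)$. The map $\theta\mapsto v_\theta\in\cX$ is continuous, and $\oH$ satisfies \eqref{A0}.
\end{proposition}

\begin{proof}
\textit{Step 1.} (uniqueness)
Suppose that $\cC_\theta[v]=\lambda$ and $\cC_{\theta'}[v']=\lambda'$ for constants $\lambda,\lambda'$. Subtracting the equations at a maximum and at a minimum of $v-v'$, where $Dv=Dv'$, gives
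\begin{equation}\label{lambda}
|\lambda-\lambda'|\le\max_y\big|H_\theta(y,Dv(y))-H_{\theta'}(y,Dv(y))\big|.
\end{equation}
If $\theta=\theta'$, then $\lambda=\lambda'$. Hence $|\Delta_a(v-v')|\le K|D(v-v')|$, and $v-v'$ is constant.

\smallskip
\noindent\textit{Step 2.} (existence)
For $v\in\cX$ put $\cT_\theta v=S[H_\theta(\cdot,Dv)]$. Then $v=\cT_\theta v$ if and only if $\cC_\theta[v]$ is constant. By \eqref{H1}, the supremum norm and the Lipschitz constant of $H_\theta(\cdot,Dv)$ are at most $C(1+|p|+\|v\|_{C^2})$. Therefore
\begin{equation}\label{schauder}
\|\cT_\theta v\|_{C^{2,1/2}}\le C(1+|p|+\|v\|_{C^2}),
\end{equation}
and $\cT_\theta$ is compact on $\cX$. The map $(\theta,v)\mapsto\cT_\theta v$ is continuous, because a uniformly convergent sequence with bounded Lipschitz constants converges in $C^{0,1/2}$. We claim that, with $C$ independent of $\theta$ and $s$,
\begin{equation}\label{apriori}
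v=s\cT_\theta v,\quad s\in[0,1]\qquad\Longrightarrow\qquad\|v\|_{C^2}\le C(1+|p|).
\end{equation}
Such a $v$ solves $-\Delta_av+sH_\theta(y,Dv)=\lambda$ for a constant $\lambda$. Evaluating at the extrema of $v$ gives $|\lambda|\le\max|H_\theta(\cdot,0)|\le C(1+|p|)$, and so
\begin{equation}\label{ineq}
|\Delta_av|\le K|Dv|+C(1+|p|).
\end{equation}
If \eqref{apriori} fails, there are $v_k=s_k\cT_{\theta_k}v_k$ with $\|v_k\|_{C^2}\ge k(1+|p_k|)$. By \eqref{schauder}, the functions $v_k/\|v_k\|_{C^2}$ are bounded in $C^{2,1/2}$. A subsequence converges in $\cX$ to some $u$ of norm one, and \eqref{ineq} gives $|\Delta_au|\le K|Du|$. Then $u$ is a constant with mean zero, a contradiction. This proves \eqref{apriori}, and Schaefer's theorem provides $v_\theta$.

\smallskip
\noindent\textit{Step 3.} (dependence on $\theta$)
If $\theta_k\to\theta$, then $(v_{\theta_k})$ is precompact in $\cX$ by \eqref{schauder} and \eqref{apriori}. Every limit point is fixed by $\cT_\theta$, and hence equals $v_\theta$. Finally, \eqref{lambda} and \eqref{H1} give
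\[
|\oH(\theta)-\oH(\theta')|\le K|p-p'|+K\big(1+|p|+\|Dv_\theta\|_\infty\big)\big(|x-x'|+\dd(\mu,\mu')\big).
\]
Together with \eqref{apriori}, this is \eqref{A0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{prop} gives (i). It also shows that Theorem \ref{wp} applies to \eqref{HJ2}, which gives (ii). We prove (iii).

\smallskip
\noindent\textit{Step 1.} (barrier and semi-limits)
Given $\eta>0$, choose a polynomial $g$ with $|g-\cG|\le\eta$. By \eqref{basic} with $w=0$, there is $M$ independent of $\e$ such that $|\cE^\e[\widetilde g\circ\Pi]|<M$. Then $\cE^\e[\widetilde g\circ\Pi+M(T-t)]>0$ everywhere. So $\widetilde U^\e-\widetilde g\circ\Pi-M(T-t)$ can attain its maximum only at $t=T$, where it is at most $\eta$. With the symmetric lower bound, we obtain
\begin{equation}\label{barrier}
|U^\e(t,m)-\cG(\pi^1_*m)|\le2\eta+M(T-t).
\end{equation}
Let $U^+(t,\mu)$ and $U^-(t,\mu)$ be the supremum and the infimum of all limits of $U^{\e_k}(t_k,m_k)$ along sequences with $\e_k\to0$ and $(t_k,\pi^1_*m_k)\to(t,\mu)$. By \eqref{barrier}, these functions are bounded and equal $\cG$ at $t=T$. A diagonal argument shows that the supremum and the infimum are attained, and that $U^+$ and $-U^-$ are upper semicontinuous. By \eqref{shift}, and since translations are continuous and invertible,
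\begin{equation}\label{semi}
\widetilde U^+(\xi)=\max\Big\{\limsup_k\widetilde U^{\e_k}(\zeta_k):\ \e_k\to0,\ \Pi\zeta_k\to\xi\Big\}.
\end{equation}

To show that $U^+$ is a subsolution of \eqref{HJ2}, let $\varphi$ be a test function such that $\widetilde U^+-\varphi$ has a strict maximum at $\bar\xi=(\bar t,\bar z,\bar\mu)$ with $\bar t<T$. Fix $\eta>0$.

\smallskip
\noindent\textit{Step 2.} (a smooth approximate corrector)
Let $w_0(x,y)=v_{\theta(\bar\xi,x)}(y)$. By Proposition \ref{prop}, the functions $w_0$, $D_yw_0$ and $D^2_{yy}w_0$ are continuous on $\T^{2d}$. So if $w\in C^\infty(\T^{2d})$ is a mollification of $w_0$ at a small scale, then $D_yw$ and $D^2_{yy}w$ are uniformly close to $D_yw_0$ and $D^2_{yy}w_0$. Since $w_0(x,\cdot)$ solves the cell problem exactly, we can fix $w$ so that the continuous function
\[
r(\xi)=\max_{x,y}\big|\cC_{\theta(\xi,x)}[w(x,\cdot)](y)-\oH(\theta(\xi,x))\big|
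\]
satisfies $r(\bar\xi)\le\eta$. Define $\psi^\e$ by \eqref{psi}. By \eqref{basic} and \eqref{Ebar},
\begin{equation}\label{consistency}
\big|\cE^\e[\psi^\e](\zeta)-\overline\cE[\varphi](\Pi\zeta)\big|\le r(\Pi\zeta)+C\e\|w\|_{C^2}\qquad\text{for all }\zeta\in Q_{2d}.
\end{equation}

\smallskip
\noindent\textit{Step 3.} (passage to the limit)
Choose $\e_k\to0$ and $\zeta_k'$ with $\Pi\zeta_k'\to\bar\xi$ and $\widetilde U^{\e_k}(\zeta_k')\to\widetilde U^+(\bar\xi)$. Let $\zeta_k$ maximize $\widetilde U^{\e_k}-\psi^{\e_k}$ over $Q_{2d}$. Along a subsequence, $\Pi\zeta_k$ converges to some $\xi$. Since $\psi^\e\to\varphi\circ\Pi$ uniformly, \eqref{semi} gives
\[
(\widetilde U^+-\varphi)(\xi)\ge\limsup_k(\widetilde U^{\e_k}-\psi^{\e_k})(\zeta_k)\ge\lim_k(\widetilde U^{\e_k}-\psi^{\e_k})(\zeta_k')=(\widetilde U^+-\varphi)(\bar\xi).
\]
Hence $\xi=\bar\xi$. For large $k$ the time coordinate of $\zeta_k$ is therefore less than $T$, and so $\cE^{\e_k}[\psi^{\e_k}](\zeta_k)\le0$. Letting $k\to\infty$ in \eqref{consistency} yields $\overline\cE[\varphi](\bar\xi)\le r(\bar\xi)\le\eta$. As $\eta$ is arbitrary, $U^+$ is a subsolution of \eqref{HJ2}. Since \eqref{consistency} is two-sided, the same argument with minima shows that $U^-$ is a supersolution.

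\smallskip
\noindent\textit{Step 4.} (conclusion)
By comparison, $U^+\le U\le U^-$, so the three functions coincide. As $U$ is continuous, $U^{\e_k}(t_k,m_k)-U(t_k,\pi^1_*m_k)\to0$ whenever $\e_k\to0$ and $(t_k,m_k)$ converges. On the compact space $[0,T]\times\cP(\T^{2d})$, this is uniform convergence.
\end{proof}

\appendix

\section{Technical proofs: well-posedness for general diffusion matrices}\label{app}

We prove Theorem \ref{wp}. Penalizing by a transport cost together with entropies is an idea from \cite{FK09,DS24}; see also \cite{BL24}. We apply it to mollified measures, so that it produces smooth test functions. The reduction of the common noise to the finite dimensional Crandall-Ishii lemma follows \cite{BEZ23,DJS25}. Existence is obtained by Perron's method \cite{Ish87}.

Write $\Ent(h)=\int h\log h$, which is nonnegative for a probability density $h$ on a torus. The functions $\ell$ and $\chi$ are those of Remark \ref{strict}; note that $|x|^2\le\ell(x)\le C|x|^2$ and $|D\ell|^2\le C\ell$. We use two known results.

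\smallskip
\noindent(S) \emph{The Schr\"odinger system} (see \cite{DG20}). Let $h_1,h_2$ be smooth positive probability densities on $\T^n$, and let $\delta>0$. Among the densities $\gamma$ on $\T^{2n}$ with marginals $h_1,h_2$, the functional
\[
I(\gamma)=\delta^{-1}\iint\ell(x_1-x_2)\gamma+\delta\Ent(\gamma)
\]
has a unique minimizer. For some bounded functions $\phi_1,\phi_2$, it satisfies
\begin{equation}\label{schr}
\delta^{-1}\ell(x_1-x_2)+\delta\log\gamma(x_1,x_2)=\sum_{i=1,2}(\phi_i+\delta\log h_i)(x_i).
\end{equation}

\noindent(CI) \emph{The Crandall-Ishii lemma} (\cite[Theorem 3.2]{CIL92}, written with test functions). Let $u_1$ and $-u_2$ be upper semicontinuous on $[0,T]\times\T^n$, and let $\kappa$ be smooth. Suppose that $u_1(s_1)-u_2(s_2)-\kappa(s_1-s_2)$ is maximal at $(\bar s_1,\bar s_2)$. Then there are points $s_i^j$ and $C^2$ functions $\varphi_i^j$ such that $u_1-\varphi_1^j$ is maximal at $s_1^j$, $u_2-\varphi_2^j$ is minimal at $s_2^j$, and, as $j\to\infty$,
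\[
\big(s_i^j,\ u_i(s_i^j),\ D\varphi_i^j(s_i^j),\ D^2\varphi_i^j(s_i^j)\big)\to\big(\bar s_i,\ u_i(\bar s_i),\ D\kappa(\bar s_1-\bar s_2),\ Z_i\big),\qquad\text{with } Z_1\le Z_2.
\]

\begin{proof}[Proof of comparison]
We show that $V_1\le V_2$ for any subsolution $V_1$ and supersolution $V_2$ on $Q_n$. Suppose not. After subtracting $\beta(T-t)$ from $V_1$ for a small $\beta>0$, we still have $M:=\max(V_1-V_2)>0$, and the subsolution inequality improves to $\cE\le-\beta$. Below, $\delta\in(0,1/2)$, and $C$ does not depend on $\delta$.

\smallskip
\noindent\textit{Step 1.} (doubling of variables)
Let $\rho$ be the periodized centered Gaussian with covariance $\delta^8I$. For $m_1,m_2\in\cP(\T^n)$, put $h_i=\rho*m_i$, let $\gamma$ be the minimizer in (S), and set
\[
\Psi(m_1,m_2)=I(\gamma)+\delta\Ent(h_1)+\delta\Ent(h_2).
\]
For fixed $\delta$ this function is bounded. It is lower semicontinuous, because the entropy is weakly lower semicontinuous. Moreover,
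\begin{equation}\label{Psi}
\iint\ell\gamma\le\delta\Psi,\qquad \dd(m_1,m_2)\le(\delta\Psi)^{1/2}+C\delta^4,\qquad \Psi(m,m)\le C\delta\log(1/\delta).
\end{equation}
The second bound uses $\dd(m_i,h_i)\le C\delta^4$. For the third, use the competitor $\int\rho(x_1-x)\rho(x_2-x)\,m(dx)$ and the bound $\rho\le C\delta^{-4n}$.

Write $s_i=(t_i,z_i)$ and $\kappa(t,z)=\delta^{-1}(t^2+\ell(z))$. Let $(\bar s_1,\bar m_1,\bar s_2,\bar m_2)$ maximize
\[
V_1(s_1,m_1)-V_2(s_2,m_2)-\kappa(s_1-s_2)-\Psi(m_1,m_2),
\]
and let $\omega\ge0$ be the value of $\kappa+\Psi$ there. By \eqref{Psi}, as $\delta\to0$,
\[
V_1(\bar s_1,\bar m_1)-V_2(\bar s_2,\bar m_2)\ge M+\omega-o(1).
\]
So $\omega$ is bounded, and along a sequence $\delta\to0$ the two points $(\bar s_i,\bar m_i)$ have a common limit. By semicontinuity, $\omega\to0$ and $V_1-V_2=M>0$ at this limit. Hence $\bar t_1,\bar t_2<T$ for small $\delta$ in the sequence.

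\smallskip
\noindent\textit{Step 2.} (the viscosity inequalities)
From now on $h_i,\gamma,\phi_i$ are those of $(\bar m_1,\bar m_2)$. The marginal condition and \eqref{schr} give
\[
\phi_1(x_1)=-\delta\log\int\exp\big(\delta^{-1}\phi_2(x_2)-\delta^{-2}\ell(x_1-x_2)\big)h_2(x_2)\,dx_2,
\]
and likewise for $\phi_2$. Thus $\phi_1,\phi_2,\gamma$ are smooth and $\gamma>0$. Differentiating, $\delta D\phi_1(x_1)$ is the conditional mean of $D\ell(x_1-x_2)$ given $x_1$ under $\gamma$. A second differentiation and Jensen's inequality give
\begin{equation}\label{phi}
|D\phi_i|+|D^2\phi_i|\le C\delta^{-3},\qquad \int|D\phi_1|^2h_1\le C\omega/\delta.
\end{equation}

Let $\Phi_i=\phi_i+2\delta\log h_i$. For arbitrary $m_1,m_2$ put $e_i=\rho*(m_i-\bar m_i)$, so that $\int e_i=0$. If the $e_i$ are uniformly small, then $\gamma+e_1(x_1)+e_2(x_2)$ is a density with marginals $\rho*m_i$. We use it as a competitor. By \eqref{schr} and the inequality $(h+e)\log(h+e)\le h\log h+(1+\log h)e+e^2/h$,
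\[
\Psi(m_1,m_2)\le\Psi(\bar m_1,\bar m_2)+\sum_i\Big(\int\Phi_ie_i+N\|e_i\|_\infty^2\Big)
\]
for some $N$ depending on $\delta$. Since $\Psi$ and $\int\Phi_ie_i$ are bounded, this holds for all $m_1,m_2$ once $N$ is large. The Fourier coefficients of $\rho$ have Gaussian decay, so the Cauchy-Schwarz inequality gives $N\|e_i\|_\infty^2\le N'\chi(m_i,\bar m_i)$ for some $N'$. Set
\[
R_i(m)=\int\rho*\Phi_i\,d(m-\bar m_i)+(N'+1)\chi(m,\bar m_i).
\]
Then $(V_1-R_1)(s_1,m_1)-(V_2+R_2)(s_2,m_2)-\kappa(s_1-s_2)$ is maximal at the point of Step 1, and every maximum point has $m_i=\bar m_i$.

Apply (CI) to $u_1(s)=\max_m(V_1-R_1)(s,m)$ and $u_2(s)=\min_m(V_2+R_2)(s,m)$. Let $m_i^j$ be optimal for $u_i(s_i^j)$. By semicontinuity, every limit point of $(m_i^j)_j$ is optimal for $u_i(\bar s_i)$, so $m_i^j\to\bar m_i$. Test $V_1$ with $\varphi_1^j+R_1$ at $(s_1^j,m_1^j)$, and $V_2$ with $\varphi_2^j-R_2$ at $(s_2^j,m_2^j)$. Subtract the two inequalities and let $j\to\infty$. The time derivatives cancel, the derivatives of $\chi$ vanish, and the terms in $D^2_{zz}$ can be dropped because $Z_1\le Z_2$. With $F_i(x,p)=F(x+\bar z_i,p,\bar m_i^{\bar z_i})$, we are left with
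\begin{equation}\label{beta}
\beta\le\underbrace{\sum_i\int\tr(\sigma\sigma^\top D^2\Phi_i)\,h_i}_{\mathcal D}
+\underbrace{\int F_2(x,-\rho*D\Phi_2)\,d\bar m_2-\int F_1(x,\rho*D\Phi_1)\,d\bar m_1}_{\mathcal H}.
\end{equation}

\smallskip
\noindent\textit{Step 3.} (estimates of $\mathcal D$ and $\mathcal H$)
The operator $\nabla=D_{x_1}+D_{x_2}$ annihilates $\ell(x_1-x_2)$. So by \eqref{schr},
\[
P:=\sum_iD(\phi_i+\delta\log h_i)(x_i)=\delta\nabla\log\gamma.
\]
Put $J=\iint|P|\gamma+\delta\sum_i\int|Dh_i|$. Integration by parts, the invertibility of $\sigma$ and the Cauchy-Schwarz inequality give
\begin{align*}
\mathcal D&=\iint\tr(\sigma\sigma^\top\nabla P)\gamma+\delta\sum_i\int\tr(\sigma\sigma^\top D^2\log h_i)h_i\\
&=-\frac1\delta\iint|\sigma^\top P|^2\gamma-\delta\sum_i\int\frac{|\sigma^\top Dh_i|^2}{h_i}\ \le\ -\frac{J^2}{C\delta}.
\end{align*}

In $\mathcal H$ we replace $\rho*D\Phi_i$ by $D\phi_i$, and then $\bar m_i$ by $h_i$. The first change costs at most $C(J+\delta)$, because $\int\rho*|D\log h_i|\,d\bar m_i=\int|Dh_i|$ and, by \eqref{phi}, $|\rho*D\phi_i-D\phi_i|\le C\delta$. The second costs at most $C\delta$, because $F_i(\cdot,\pm D\phi_i)$ is $C\delta^{-3}$-Lipschitz and $\dd(\bar m_i,h_i)\le C\delta^4$. Both integrals can now be written against $\gamma$, and \eqref{A0} gives
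\begin{align*}
\mathcal H\le{}&C(J+\delta)+C\iint|D\phi_1(x_1)+D\phi_2(x_2)|\,\gamma\\
&+C\iint\big(1+|D\phi_1(x_1)|\big)\big(|x_1-x_2|+|\bar z_1-\bar z_2|+\dd(\bar m_1,\bar m_2)\big)\gamma.
\end{align*}
The first integral is at most $J$. By the Cauchy-Schwarz inequality, \eqref{Psi} and \eqref{phi}, the second is at most $C(1+\sqrt{\omega/\delta})(\sqrt{\delta\omega}+\delta^4)\le C(\omega+\delta)$. So \eqref{beta} yields
\[
\beta\le-\frac{J^2}{C\delta}+CJ+C(\omega+\delta)\le C(\omega+\delta).
\]
The right side tends to zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of existence]
Suppose that $\varphi,\psi$ are test functions and that $\varphi-\psi$ is maximal at $\xi=(t,z,m)$ with $t<T$. Then $\partial_t(\varphi-\psi)\le0$ and $D^2_{zz}(\varphi-\psi)\le0$ at $\xi$. Moving $m$ toward Dirac masses shows that $\frac{\delta(\varphi-\psi)}{\delta m}(\xi,\cdot)$ is maximal on the support of $m$. On that support, therefore, $D_m(\varphi-\psi)=0$ and $D_xD_m(\varphi-\psi)\le0$. It follows that $\cE[\psi](\xi)\le\cE[\varphi](\xi)$, so classical inequalities imply viscosity inequalities. In particular, if $g$ is a polynomial with $|g-G|\le\eta$ and $M\ge\max|\cE[\widetilde g]|$, then $\widetilde g-\eta-M(T-t)$ is a subsolution on $Q_n$ and $\widetilde g+\eta+M(T-t)$ is a supersolution.

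Let $V$ be the supremum of all subsolutions on $Q_n$, and let $V^*,V_*$ be its semicontinuous envelopes. By comparison, $V$ lies between each such pair of barriers, so $V^*=V_*=G(m^z)$ at $t=T$. Suppose that $V^*-\varphi$ has a strict maximum at $\xi$, with $t<T$. Choose subsolutions $V_k$ and points $\xi_k\to\xi$ with $V_k(\xi_k)\to V^*(\xi)$. The maximum points of $V_k-\varphi$ converge to $\xi$, so $\cE[\varphi](\xi)\le0$. Hence $V^*$ is a subsolution, and $V=V^*$.

Now suppose that $V_*-\varphi$ has a strict minimum, equal to zero, at a point $\xi$ with $t<T$ and $\cE[\varphi](\xi)<0$. For small $\tau>0$, the set $\{V_*\le\varphi+\tau\}$ lies in $\{t<T,\ \cE[\varphi]<0\}$. Then $\max(V,\varphi+\tau)$ is a subsolution. This forces $\varphi+\tau\le V_*$, which is false at $\xi$. So $V_*$ is a supersolution, and comparison gives $V=V_*$.

Thus $V$ is the unique solution on $Q_n$. For each $h\in\T^n$, the function $V(t,z+h,m^{-h})$ is also a solution, and so equals $V$. Taking $h=-z$ shows that $V=\widetilde U$ with $U(t,m)=V(t,0,m)$.
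\end{proof}

\end{document}
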